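\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hC}{\widehat C}
\newcommand{\lall}{\lambda_{\rm all}}
\newcommand{\lone}{\lambda_{\rm one}}

\title{Finding One Member of a Hidden Community\\ Below the $1/e$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community of $K=o(n)$ vertices with edge probability $p$ is hidden in a graph on $n$ vertices with edge probability $q$. Belief propagation is known to recover almost all of it if and only if $\lambda=K^2(p-q)^2/((n-K)q)$ exceeds $1/e$. We ask whether even one member can be named with confidence when $\lambda\le 1/e$. The answer is governed by the smallest root $\theta$ of $\theta=\lambda e^{\theta}$. For $p/q$ bounded and $np=n^{o(1)}$, belief propagation lists $n\exp(-(1+o(1))\log^2(n/K)/(2\theta))$ vertices, almost all of them members, in linear time. Thus it names a member down to $K=n\exp(-(1+o(1))\sqrt{2\theta\log n})$. We determine the best precision of local algorithms up to a factor $1+o(1)$ for every list size $o(n)$, and find that this threshold is sharp for them. Our main result extends the converse, with the same constant $\theta$, to all polynomial-time algorithms by a reduction. Any such algorithm that names a single member beyond the threshold can be converted into one that recovers almost the whole community at any larger signal-to-noise ratio, and so breaks the $1/e$ barrier. In particular, for $n^{1/2+\Omega(1)}\le K\le ne^{-\sqrt{2\log n}}$, finding one member and finding almost all members have the same computational threshold.
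\end{abstract}

\section{Introduction}

A hidden community that cannot be recovered as a whole may still have a few conspicuous members. We study this possibility in the standard model of a single community.

\begin{definition}[Planted dense subgraph model]
A set $C^*\subset[n]$ of size $K$ is drawn uniformly at random. Given $C^*$, the edges of the graph $G=([n],E)$ appear independently, with probability $p$ inside $C^*$ and with probability $q$ elsewhere. The vertices of $C^*$ are called \emph{members}.
\end{definition}

The parameters are known to the estimators. An estimator $\hC\subset[n]$ achieves \emph{weak recovery} if $|\hC\triangle C^*|/K\to0$ in probability. Put
\[
\lambda=\frac{K^2(p-q)^2}{(n-K)q},\qquad \nu=\log\frac{n-K}{K}.
\]
For $n^{1-o(1)}\le K\le o(n)$, bounded $p/q$ and sufficiently sparse graphs, Hajek, Wu and Xu \cite{HWX} proved that belief propagation (BP) achieves weak recovery when $\lambda>1/e$. They also proved that for $\lambda\le1/e$, no local algorithm makes asymptotically fewer errors than the estimator $\hC=\emptyset$. It is widely believed that no polynomial-time algorithm achieves weak recovery for $\lambda<1/e$.

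Counting errors does not distinguish $\emptyset$ from a flawless list of $o(K)$ members. The following criterion does.

\begin{definition}[Precision]
A \emph{list} is an estimator $\hC\subset[n]$. Its \emph{size} is $m=\E|\hC|$ and its \emph{precision} is $\E|\hC\cap C^*|/m$.
\end{definition}

Guessing has precision $K/n$. For an algorithm that returns one vertex, the precision is the probability that the vertex is a member. Our question is: \emph{below the $1/e$ threshold, how many members can be named efficiently with precision tending to one, and when can even one be named?}

For $\lambda\le1/e$, let $\theta=\theta(\lambda)\in(0,1]$ be the smallest solution of $\theta=\lambda e^\theta$. We show that the best precision of a local list of size $m$ is
\begin{equation}\label{eq:law}
\min\Big\{1,\ \frac Kn\exp\Big((1+o(1))\sqrt{2\theta\log(n/m)}\Big)\Big\}\,(1+o(1)),
\end{equation}
and that BP attains it. The longest reliable list therefore has $ne^{-(1+o(1))\nu^2/(2\theta)}$ entries. It shrinks to nothing at
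\begin{equation}\label{eq:threshold}
K=n\exp\Big(-(1+o(1))\sqrt{2\theta\log n}\Big),
\end{equation}
a phase transition in the interior of the regime $K=n^{1-o(1)}$.

One might expect nonlocal algorithms to do better. Only one vertex in $n$ needs to stand out, and an algorithm is free to search for any rare pattern that betrays it. Moreover, knowing one member is of no evident help in finding the others, since a member has only about $Kp$ neighbors in the community. Nevertheless, we prove that \emph{no polynomial-time algorithm improves on \eqref{eq:law} unless weak recovery is possible in polynomial time below $1/e$}. The reduction loses nothing in the constant $\theta$ and arbitrarily little in $\lambda$.

The results for BP rest on exponential moments of the beliefs, of order up to $O(\nu)$. The reduction establishes analogous moment bounds for an arbitrary algorithm. We reveal the edges of one vertex gradually and measure how each potential edge changes the chance that the algorithm selects that vertex. These influences can be estimated by sampling. If the algorithm beats \eqref{eq:law}, they form a vector that is better correlated with $C^*$ than the BP beliefs are. We then show that any such improvement can be amplified to weak recovery.

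\section{Related work}

The constant $1/e$ was found by Deshpande and Montanari \cite{DM} for planted cliques and by Montanari \cite{Mon} for sparse graphs. The analysis for $K=o(n)$ is due to \cite{HWX}, from which we take the tree model and the use of exponential moments. The Gaussian approximation and the coupling in \cite{HWX} have additive errors that are too large to decide whether one vertex can be identified.

Sohn and Wein \cite{SW}, sharpening \cite{SchW}, proved that low-degree polynomials fail at weak recovery below $1/e$. In their bound, the mean squared error per vertex improves on the trivial one by $O(K^2/n^2)$. An improvement of this size is compatible with naming on the order of $K^2/n$ members without error, so it does not locate \eqref{eq:threshold}.

On the side of reductions, Bresler and Jiang \cite{BJ} relate several notions of recovery for this model, with subpolynomial losses in the signal strength. Such losses would erase the constants studied here. Hirahara and Shimizu \cite{HS} amplify success probabilities for planted clique. Closest in spirit to our reduction are the results of Nagda and Raghavendra \cite{NR} for planted clique and of Nagda and Wein \cite{NW} for spiked Gaussian models. They show that the best known weak \emph{detection} procedures are optimal if strong detection is hard. Our problem is one of recovery, in a regime where detection is easy, and it concerns events of probability as small as $1/n$.

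Several tools are borrowed. Lemma~\ref{lem:split} is a variant of graph cloning \cite{BBH}, and Lemma~\ref{lem:amplify} relies on reverse hypercontractivity \cite{MOS}. Lemma~\ref{lem:finite} uses repeated thresholding of degrees, as in \cite{DGP}. Lemma~\ref{lem:interp} combines the hybrid argument \cite{Yao} with an interpolation of the kind used in martingale proofs of hypercontractivity \cite{Nev}. Finally, \eqref{eq:law} is what one would obtain from independent unit-variance Gaussian scores with mean $\sqrt\theta$ for members and $0$ for the others, the sparse mixture model of \cite{DJ}.

\section{Main results}

\begin{assumption}\label{ass}
As $n\to\infty$, $\lambda$ is a positive constant, $p\to0$, $q<p\le c_0q$ for a constant $c_0$, and $n^{1/2+\Omega(1)}\le K\le o(n)$.
\end{assumption}

This assumption is in force throughout. Write $\kappa=K/n$ and $\epsilon=p/q-1$. Then
\begin{equation}\label{eq:degree}
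nq\epsilon^2=\lambda e^\nu/\kappa,\qquad\text{and hence}\qquad nq=\Omega(e^{2\nu}).
\end{equation}
In particular $np\to\infty$, and $np=n^{o(1)}$ implies $K=n^{1-o(1)}$. Let $\sigma$ be the indicator vector of $C^*$, $A$ the adjacency matrix, and $\partial i$ the set of neighbors of $i$.

\subsection{Upper and lower bounds for belief propagation}

The BP messages of \cite{HWX} are given by $R^0_{i\to j}=0$ and
\begin{equation}\label{eq:bp}
R^{t+1}_{i\to j}=-K(p-q)+\sum_{l\in\partial i\setminus\{j\}}\log\Big(1+\frac{\epsilon}{1+e^{\nu-R^t_{l\to i}}}\Big).
\end{equation}
The belief $R^{t+1}_i$ is the same expression with the sum taken over all of $\partial i$.

\begin{algorithm}[htb]
\caption{Belief propagation for naming $m$ members}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $G$, the parameters $n,K,p,q$, and positive integers $m$ and $t$.
\STATE Compute the beliefs $R_i^t$ by \eqref{eq:bp}, and let $S=\{i:R_i^t\ge\nu+\sqrt\nu\}$.
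\STATE Return a uniformly random $m$-subset of $S$, or any $m$ vertices if $|S|<m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bp}
Suppose $\lambda\le1/e$, $np=n^{o(1)}$, and $\nu\le(1-\eta)\sqrt{2\theta\log(n/m)}$ for a constant $\eta\in(0,1)$. There is a constant $t$, depending only on $\lambda$ and $\eta$, for which Algorithm~\ref{alg} has precision $1-o(1)$. It runs in time $O(n+|E|)$.
\end{theorem}

Let $G_i^t$ be the subgraph induced by the vertices within distance $t$ of $i$, rooted at $i$. A list is \emph{$t$-local} if the decision to include $i$ depends only on $G_i^t$ and on randomness independent of $(G,C^*)$. The next theorem involves numbers $x_t\le\theta$, defined in \eqref{eq:xt} below, which satisfy $x_0=0$ and $x_{t+1}=\lambda e^{x_t}+O(e^{-\nu})$.

\begin{theorem}[Exact limit for local algorithms]\label{thm:local}
Suppose $\lambda\le1/e$ and $1\le m=o(n)$. Let $t\ge1$ satisfy $(2+np)^t=n^{o(1)}$. The maximum precision of a $t$-local list of size $m$ is
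\[
(1+o(1))\frac{\omega}{1+\omega},\qquad\text{where}\quad
\omega=\frac Kn\exp\Big(\sqrt{2x_t\log(n/m)}-\frac{x_t}2\Big).
\]
\end{theorem}

\begin{remark}[Critical window]
For $\lambda<1/e$, the recursion gives $\theta-x_{t+1}\le\theta(\theta-x_t)+O(e^{-\nu})$, so $\theta-x_t\le\theta^{t+1}+O(e^{-\nu})$. Take $K\sim n\exp(s-\sqrt{2\theta\log n})$ with $s$ fixed, and $t/\log\log n\to\infty$ in Theorem~\ref{thm:local}. The best precision at size one then converges to $1/(1+e^{\theta/2-s})$. So the whole transition occurs as $K$ changes by constant factors.
\end{remark}

\subsection{Lower bounds for polynomial-time algorithms}

Fix the sequences $K$ and $q$, and vary the signal-to-noise ratio through
\[
p=p_\lambda=q+\sqrt{\lambda(n-K)q}/K .
\]
For a constant integer $j\ge0$, let $\PP_{\lambda,j}$ be the model with these edge probabilities and a community of size $K+j$. The reduction needs this slack of boundedly many members, which does not change the limiting signal-to-noise ratio. Algorithms may be randomized and use real arithmetic.

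\begin{definition}[Computational thresholds]
Let $\lall$ be the infimum of those $\lambda$ for which, for some $j$, some polynomial-time algorithm achieves weak recovery under $\PP_{\lambda,j}$ along an infinite subsequence of $n$. Define $\lone$ in the same way for the task of returning one vertex that is a member with probability bounded away from zero.
\end{definition}

The belief mentioned in the introduction is that $\lall=1/e$. We neither prove nor assume it.

\begin{theorem}[Converse for polynomial-time algorithms]\label{thm:poly}
We have $\lall\le1/e$. Fix $\lambda<\lall$, $j\ge0$ and $\eta>0$. Under $\PP_{\lambda,j}$, every polynomial-time algorithm that returns $m$ vertices, $1\le m=o(n)$, has precision at most
\[
\frac Kn\exp\Big((1+\eta)\sqrt{2\theta(\lambda)\log(n/m)}\Big)
\]
for all sufficiently large $n$.
\end{theorem}

Theorem~\ref{thm:poly} does not require the graph to be locally tree-like, and it covers $K=n^{\alpha}$ for $1/2<\alpha<1$. Together with Theorem~\ref{thm:bp}, it expresses $\lone$ in terms of $\lall$.

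\begin{corollary}\label{cor}
Suppose $\nu^2/(2\log n)\to\gamma\in[0,\infty]$. If $\gamma\ge1$, then $\lone=\lall$. If $\gamma<1$ and $np=n^{o(1)}$, then $\lone=\min\{\lall,\gamma e^{-\gamma}\}$.
\end{corollary}

\section{Extreme beliefs on a random tree}

Consider the Poisson tree of \cite{HWX}. The root has label $1$ with probability $\kappa$ and label $0$ otherwise. A vertex with label $\tau$ has ${\rm Pois}((n-K)q)$ children with label $0$ and, independently, ${\rm Pois}(Kq(1+\epsilon\tau))$ children with label $1$. In this section $\E$ refers to this tree, and $P_\tau,E_\tau$ refer to the tree conditioned on root label $\tau$. We assume $\lambda\le1/e$.

Let $\Lambda^t$ be the log likelihood ratio of $P_1$ to $P_0$ for the unlabeled tree of depth $t$. The posterior probability of root label $1$ is $\pi_t=1/(1+e^{\nu-\Lambda^t})$. By \cite[Lemma 1]{HWX}, $\Lambda^t$ is computed exactly by the recursion \eqref{eq:bp}.

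Under $P_0$, the root has ${\rm Pois}(nq)$ children, whose subtrees are independent copies of the unconditioned tree. Since $K(p-q)=nq\epsilon\,\E\pi_t$, the formula for the generating function of a Poisson sum gives
\begin{equation}\label{eq:mgf}
\log E_0e^{h\Lambda^{t+1}}=nq\,\E\big[(1+\epsilon\pi_t)^h-1-h\epsilon\pi_t\big],\qquad h\ge0.
\end{equation}
For integer $h$ this is a form of \cite[Lemma 2]{HWX}. Define
\begin{equation}\label{eq:xt}
x_t=\log E_0e^{2\Lambda^t},\qquad\text{so that}\qquad x_{t+1}=nq\epsilon^2\,\E\pi_t^2 .
\end{equation}

\begin{lemma}\label{lem:mom}
Uniformly in $t\ge0$, we have $(1-\kappa)\lambda\le x_{t+1}\le\theta$ and $x_{t+1}=\lambda e^{x_t}+O(e^{-\nu})$. For every constant $c$, uniformly in $t$ and $0\le h\le c\nu$,
\[
\log E_0e^{h\Lambda^t}=\tfrac12h(h-1)x_t+o(1).
\]
\end{lemma}

\begin{proof}
Since $\pi_t$ is a posterior probability and $\pi_t\le e^{\Lambda^t-\nu}$, for $k\ge1$,
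\begin{equation}\label{eq:pik}
\E\pi_t^k=\kappa E_1\pi_t^{k-1}\le\kappa e^{-(k-1)\nu}E_0e^{k\Lambda^t}.
\end{equation}
With \eqref{eq:degree}, this gives $x_{t+1}=\lambda e^\nu E_1\pi_t\le\lambda e^{x_t}$. So $x_t\le\theta$ by induction. The lower bound on $x_{t+1}$ follows from $\E\pi_t^2\ge\kappa^2$.

For fixed $k\ge2$, we have $(1+y)^k-1-ky=O(y^2)$ on $[0,c_0]$. Hence $E_0e^{k\Lambda^t}=O(1)$ by \eqref{eq:mgf}, and $\E\pi_t^k=O(e^{-k\nu})$ by \eqref{eq:pik}, uniformly in $t$. The inequality $\pi_t\ge e^{\Lambda^t-\nu}-e^{2(\Lambda^t-\nu)}$ now gives $x_{t+1}\ge\lambda e^{x_t}-O(e^{-\nu})$.

By Taylor's theorem, the right side of \eqref{eq:mgf} differs from $h(h-1)x_{t+1}/2$ by at most
\[
nq\epsilon^3(1+h)^3\,\E\big[\pi_t^3(1+\epsilon\pi_t)^h\big].
\]
Fix an integer $k>c\log c_0$. Separating the cases $\pi_t\le1/\nu$ and $\pi_t>1/\nu$ gives
\[
(1+\epsilon\pi_t)^h\le e^{cc_0}+c_0^{c\nu}(\nu\pi_t)^k .
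\]
So the expectation is $O(e^{-3\nu})$, and by \eqref{eq:degree} the error is $O(\nu^3e^{-\nu})$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $t\ge1$ and $y$ depend on $n$, with $y\to\infty$ and $y=O(\nu)$. For $\tau\in\{0,1\}$,
\[
P_\tau(\Lambda^t\ge y)=\exp\Big(\tau y-\frac{(y+x_t/2)^2}{2x_t}+o(y)\Big).
\]
\end{lemma}

\begin{proof}
Put $h=y/x_t+1/2$, and let $Q$ be the probability measure with $dQ/dP_0$ proportional to $e^{h\Lambda^t}$. By Lemma~\ref{lem:mom},
\[
P_\tau(\Lambda^t\ge y)=e^{\tau y-h^2x_t/2+o(1)}\,E_Q\big[e^{-(h-\tau)(\Lambda^t-y)};\ \Lambda^t\ge y\big].
\]
The same lemma gives $E_Qe^{s(\Lambda^t-y)}=e^{s^2x_t/2+o(1)}$ for every fixed real $s$. Thus $(\Lambda^t-y)/\sqrt{x_t}$ is asymptotically standard normal under $Q$. For each fixed $\delta>0$, the last expectation in the display therefore lies between $\Omega(e^{-h\delta})$ and $1$.
\end{proof}

\section{Proofs of the results for belief propagation}

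To pass from the tree to the graph we need a comparison with small \emph{relative} error. Put $v=36(2np)^t\log n$, and call a rooted tree \emph{small} if it has depth at most $t$ and at most $v$ vertices. Let $O_i$ be the posterior odds of $\sigma_i=1$ given $G_i^t$. The following lemma is proved in Appendix~\ref{app:coupling}.

\begin{lemma}\label{lem:coupling}
Suppose $t\ge1$ and $(2+np)^t=n^{o(1)}$, so that $v=n^{o(1)}$.
\begin{enumerate}
\item[(a)] Given $C^*$, the graph $G_i^t$ has more than $v$ vertices with probability at most $tn^{-6}$. The same holds for the tree of depth $t$ under $P_0$ and $P_1$.
\item[(b)] Uniformly over sets $\mathcal E$ of small trees, $\PP(G_i^t\in\mathcal E\mid\sigma_i=\tau)$ equals $P_\tau(\mathcal E)$ up to a relative error $n^{-1+o(1)}$. If $G_i^t$ is a small tree, then $O_i=(1+o(1))e^{R_i^t-\nu}$.
\item[(c)] For fixed $\delta>0$, uniformly in $y$,
\[
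\PP(O_i\ge e^{y+\delta-\nu}\mid\sigma_i=1)\le2P_1(\Lambda^t\ge y)+n^{-1+o(1)}P_1(\Lambda^t\ge y-\log c_0)+n^{-2+o(1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
The iterates of $x\mapsto\lambda e^x$ starting from $0$ increase to $\theta$. By Lemma~\ref{lem:mom}, we may fix $t$ with $\lim_n x_t>(1-\eta)\theta$. Put $y=\nu+\sqrt\nu$. By Lemma~\ref{lem:tail}, for large $n$,
\[
\mu:=KP_1(\Lambda^t\ge y)=ne^{-(1+o(1))\nu^2/(2x_t)}\ge m(n/m)^\eta .
\]
Thus $\mu\ge n^\eta$ and $\mu/m\to\infty$.

Let $N_1=|S\cap C^*|$ and $N_0=|S\setminus C^*|$. By Lemma~\ref{lem:coupling}(a,b), the expected number of vertices whose neighborhood is not a small tree is at most $n^{o(1)}$. Since $P_0(\Lambda^t\ge y)\le e^{-y}P_1(\Lambda^t\ge y)$,
\[
\E N_1=(1+o(1))\mu,\qquad \E N_0\le2e^{-\sqrt\nu}\mu+n^{o(1)}=o(\mu).
\]

It remains to show that $N_1$ concentrates. Condition on $C^*$, which does not affect the law of $N_1$. Let $Y_i$ count the vertices of $S\cap C^*$ within distance $t$ of $i$. Changing the pair $\{i,l\}$ decreases $N_1$ by at most $Y_i+Y_l$, and resampling changes a non-edge with probability at most $p$. The one-sided form of the Efron--Stein inequality gives
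\[
{\rm var}\,N_1\le2\,\E\sum_i(|\partial i|+np)Y_i^2\le4v^3\,\E N_1+o(1).
\]
For the last step, note that outside an event of probability $tn^{-5}$, all neighborhoods have at most $v$ vertices. In that case $|\partial i|\le v$, $Y_i\le v$ and $\sum_iY_i\le vN_1$.

Hence $N_1/\mu\to1$ and $N_0/\mu\to0$ in probability, which proves the claim about precision. Each iteration takes time $O(n+|E|)$, because a message is obtained from a belief by subtracting one term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $x=x_t$, $z=\sqrt{2x\log(n/m)}$ and $y^*=z-x/2$. Then $z\to\infty$, $m=ne^{-z^2/(2x)}$ and $e^{y^*-\nu}=(1+o(1))\omega$. Fix $\delta>0$.

For achievability, put $y=\min\{y^*-\delta,2\nu\}$, and list the vertices $i$ for which $G_i^t$ is a small tree and $R_i^t\ge y$. By Lemmas~\ref{lem:tail} and \ref{lem:coupling}, this list has size at least $me^{\delta z/x-o(z)}\gg m$. Every listed vertex has posterior odds at least $(1-o(1))\min\{\omega e^{-\delta},e^\nu\}$. Independent thinning reduces the size to $m$ without changing the precision.

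For the converse, pass to a subsequence on which $\omega$ is bounded; there is nothing to prove if $\omega\to\infty$. Then $y^*=O(\nu)$, and Lemma~\ref{lem:tail} gives
\[
KP_1(\Lambda^t\ge y^*+s)=m\omega e^{-sz/x+o(z)}\qquad\text{for each fixed real }s.
\]
By Lemma~\ref{lem:coupling}(c), the expected number of members with $O_i\ge e^{y^*+2\delta-\nu}$ is at most
\[
m\omega\big(e^{-\delta z/x+o(z)}+n^{-1+o(1)}e^{O(z)}\big)+Kn^{-2+o(1)}=o(m\omega),
\]
because $z=O(\sqrt{\log n})$ and $m\omega\ge\kappa$. Given a neighborhood with smaller odds, the root is a member with probability at most $(1+o(1))e^{2\delta}\omega/(1+\omega)$. This bounds the precision of any local list, up to an additive $o(\omega)$. Now let $\delta\to0$.
\end{proof}

\section{From one member to the whole community}

This section proves Theorem~\ref{thm:poly}. Here ``algorithm'' means polynomial-time algorithm. A sequence is \emph{negligible} if it is $O(n^{-c})$ for every $c$. By relabeling the vertices at random, we may assume that an algorithm treats them symmetrically. All signal-to-noise ratios below lie in a bounded interval, and we enlarge $c_0$ so that $p_\lambda\le c_0q$ on it.

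For $h\ge2$ and $w\in\R_+^n$, define
\[
|w|_h=\Big(\frac1n\sum_iw_i^{h/(h-1)}\Big)^{(h-1)/h},\qquad
\rho_h(w)=\frac{\sum_{i\in C^*}w_i}{K|w|_h},
\]
with $\rho_h(0)=0$. The norm $|\cdot|_h$ is dual to the normalized $\ell^h$ norm. So a bound on $\rho_h$ plays the role of a bound on the $h$th moment of a likelihood ratio.

Let $\beta_h(\lambda)\in[1,\infty]$ be the supremum of the constants $\beta$ such that, for some $j$, some algorithm outputs $w$ with $\PP_{\lambda,j}(\rho_h(w)\ge\beta)$ non-negligible. Put $B(\lambda)=\beta_2(\lambda)^2$.

Resampling each pair from ${\rm Bern}(q)$ with probability $\delta$ turns $\PP_{\lambda,j}$ into $\PP_{(1-\delta)^2\lambda,j}$. Hence $\beta_h$ and $B$ are nondecreasing.

\subsection{Amplification}

\begin{lemma}\label{lem:split}
Suppose $\ell=O(\log n)$ and $\sum_{k=1}^\ell\sqrt{\lambda_k}\le(\sqrt\lambda-\sqrt{\lambda_0})/c_0$. From $G\sim\PP_{\lambda,j}$, an algorithm can generate graphs $G_k\sim\PP_{\lambda_k,j}$, $0\le k\le\ell$, that have the same community and are independent given it.
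\end{lemma}

\begin{proof}
Write $p_k=p_{\lambda_k}=q(1+\epsilon_k)$, $P=\bigotimes_k{\rm Bern}(p_k)$ and $Q={\rm Bern}(q)^{\otimes(\ell+1)}$. The hypothesis gives
\[
\sum_{k\ge1}\epsilon_k\le\frac{\epsilon-\epsilon_0}{1+\epsilon}\le\log\frac{1+\epsilon}{1+\epsilon_0}.
\]
Thus $\prod_k(p_k/q)\le p/q$ and $\sum_k(p_k-q)\le p-q$. It follows that $\frac{1-p}{1-q}\le\frac{dP}{dQ}\le\frac pq$. Consequently
\[
\frac{(1-q)P-(1-p)Q}{p-q}\qquad\text{and}\qquad\frac{pQ-qP}{p-q}
\]
are probability measures. Sample from the first for each edge of $G$, and from the second for each non-edge. This maps ${\rm Bern}(p)$ to $P$ and ${\rm Bern}(q)$ to $Q$.
\end{proof}

We use reverse hypercontractivity in the following form \cite[Corollary 1.11]{MOS}. On a finite product probability space, let $\mathsf T$ be the operator that resamples each coordinate from its marginal with probability $\delta'\in(0,1)$. For $s=\delta'/(2-\delta')$ and every $\phi\ge0$ that is not identically zero,
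\begin{equation}\label{eq:rhc}
\E[(\mathsf T\phi)^{-s}]\le1/\E[\phi^s].
\end{equation}

\begin{lemma}\label{lem:amplify}
Let $h\ge2$ be a constant with $K\ge n^{1-1/h+\Omega(1)}$, and let $\lambda<\lambda'$. Suppose an algorithm attains $\rho_h\ge a_n$ with non-negligible probability under $\PP_{\lambda,j}$. Then another algorithm attains $\rho_h\ge a_n-o(1)$ under $\PP_{\lambda',j}$, with probability tending to one along a subsequence. It returns the output of one of several runs of the first algorithm.
\end{lemma}

\begin{proof}
Work along a subsequence on which the success probability is at least $n^{-c}$. Condition on $C^*$; by symmetry this does not change that probability. Use Lemma~\ref{lem:split} to generate $G_0$ and $G_1$, with constants $\lambda_0\in(\lambda,\lambda')$ and $\lambda_1>0$.

\emph{Producing candidates.} Resample each pair of $G_0$ from ${\rm Bern}(q)$ with probability $\delta=1-\sqrt{\lambda/\lambda_0}$, and run the given algorithm. Let $g(G_0)$ be the conditional probability of success. Let $\phi(G)$ be the success probability of the given algorithm on input $G$.

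Put $\delta'=\delta/c_0$. The measure $\delta\,{\rm Bern}(q)$ dominates both $\delta'\,{\rm Bern}(p_\lambda)$ and $\delta'\,{\rm Bern}(q)$. So the resampling of each pair can be described as follows: with probability $\delta'$ draw afresh from its marginal under $\PP_{\lambda,j}$, and otherwise apply another channel. The other channel must also produce this marginal. Thus $g(G_0)=\E[\mathsf T\phi(G')\mid G_0]$ for a graph $G'$ with law $\PP_{\lambda,j}$ given $C^*$.

By Jensen's inequality, \eqref{eq:rhc} and $\phi^s\ge\phi$, we get $\E[g^{-s}]\le n^c$. Hence $g(G_0)\ge n^{-(c+1)/s}$ with probability at least $1-1/n$. With probability $1-o(1)$, polynomially many repetitions therefore produce a successful candidate.

\emph{Selecting a candidate.} For each nonzero candidate $w$, compute from $G_1$ the statistic
\[
\frac{\sum_iw_i(\deg_{G_1}(i)-(n-1)q)}{K(K+j-1)(p_{\lambda_1}-q)|w|_h}.
\]
Given $w$, its mean is $\rho_h(w)$, and its denominator has order $K\sqrt{nq}\,|w|_h$. The numerator is a sum of independent terms, one for each pair. Their total variance is $O(nq\|w\|_2^2)$, and each is bounded by $2\|w\|_2$. Also $\|w\|_2\le n^{1-1/h}|w|_h$. By Bernstein's inequality, the error is $O(n^{1-1/h}\log^2n/K)=o(1)$ except with negligible probability. Return the candidate with the largest statistic.
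\end{proof}

A sufficiently large constant correlation can be improved to weak recovery by repeated thresholding. This gives the next lemma, proved in Appendix~\ref{app:finite}.

\begin{lemma}\label{lem:finite}
If $\lambda<\lall$, then $B(\lambda)<\infty$.
\end{lemma}

\subsection{Moment bounds for arbitrary algorithms}

For $h\ge2$, put $r=1-1/h$, and define
\[
\psi(y)=r\big((1+y)^{1/r}-1\big)-y,\qquad
D_h(u)=\frac{p-q}{(1-p)^2}\sum_{l\in C^*}u_l-q\sum_{l}\psi(u_l).
\]
The function $\psi$ is convex and nonnegative on $(-1,\infty)$, with $\psi(0)=\psi'(0)=0$. The following lemma is the counterpart of \eqref{eq:mgf}.

\begin{lemma}\label{lem:interp}
Let $h\ge2$ and $\Gamma\ge0$ depend on $n$. Suppose that under $\PP_{\lambda,j}$, every algorithm with output $u\in\R_+^n$ satisfies $D_h(u)\le\Gamma$ except with negligible probability. Then every algorithm with output $w\in\R_+^n$ satisfies $\E\rho_h(w)\le(1+o(1))e^\Gamma$.
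\end{lemma}

\begin{proof}
Normalize nonzero outputs so that $\sum_iw_i^{1/r}=n$. Throughout, condition on $1\in C^*$. Let $G_-$ be $G$ with vertex $1$ deleted. For $S\subset[n]\setminus\{1\}$, let $F(S)$ be $1/n$ plus the expected value of $w_1^{1/r}$ when the algorithm is run on $G_-$ with vertex $1$ joined to $S$. Then $1/n\le F\le n+1$.

Give each neighbor of $1$ an independent uniform arrival time in $[0,1]$, and let $X_s$ be the set of arrivals by time $s$. Given $(G_-,C^*)$, this is a Markov process. An absent vertex arrives at rate $p_s=p/(1-sp)$ if it is a member, and at rate $q_s=q/(1-sq)$ otherwise.

Let $M_s(S)$ be the expectation of $F(X_1)$ given $G_-$ and $X_s=S$, computed as if \emph{all} the rates were $q_s$. It satisfies
\[
\partial_sM_s(S)=-q_s\sum_{l\ne1}\big(M_s(S\cup\{l\})-M_s(S)\big).
\]
Put $\Phi(s)=\E[M_s(X_s)^r]$, where the expectation uses the true rates.

\emph{The endpoints.} By symmetry and Jensen's inequality,
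\[
\E\rho_h(w)=\frac{K+j}K\,\E w_1\le\frac{K+j}K\,\Phi(1).
\]
If all the rates are $q_s$, the resulting graph has a community of size $K+j-1$ that does not contain vertex $1$. That vertex is then exchangeable with the other nonmembers, so the normalization gives
\[
\Phi(0)\le(\E M_0(\emptyset))^r\le\Big(\frac1n+\frac n{n-K-j+1}\Big)^r=1+o(1).
\]

\emph{The derivative.} Write $M=M_s(X_s)$. Set $u_1=0$ and
\[
u_l=\big(M_s(X_s\cup\{l\})/M\big)^r-1\qquad(l\ne1).
\]
An arrival of $l$ increases $M^r$ by $M^ru_l$. Between arrivals, $M^r$ has derivative $-rq_sM^r\sum_l((1+u_l)^{1/r}-1)$. Therefore
\[
\Phi'(s)=\E\Big[M^r\Big((p_s-q_s)\sum_{l\in C^*}u_l-q_s\sum_l\psi(u_l)\Big)\Big]\le\E[M^rD_h(u^+)],
\]
where $u^+$ is the positive part of $u$. We used $0\le p_s-q_s\le(p-q)/(1-p)^2$ and $q_s\ge q$.

\emph{Computing the influences.} An algorithm can draw $s$ uniformly and generate $X_s$ from $G$. It can estimate $M_s(S)$ without knowing $C^*$, by adding each absent vertex to $S$ with probability $(1-s)q/(1-sq)$ and running the given algorithm. Since $1/n\le M_s\le n+1$, we have $u^+\in[0,2n^2]^n$. Moreover $0\le\psi'(y)\le y$ for $y\ge0$. By Hoeffding's inequality, polynomially many runs thus give $\hat u\in\R_+^n$ with $|D_h(\hat u)-D_h(u^+)|\le1/n$, except with negligible probability.

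The hypothesis applies to $\hat u$, and conditioning on $1\in C^*$ multiplies probabilities by at most $n$. Hence $\xi(s)=\PP(D_h(u^+)>\Gamma+1/n)$ has a negligible integral over $[0,1]$. We obtain
\[
\Phi'(s)\le(\Gamma+1/n)\Phi(s)+n^{O(1)}\xi(s),
\]
and Gr\"onwall's inequality gives $\Phi(1)\le(1+o(1))e^\Gamma$.
\end{proof}

As in Lemma~\ref{lem:mom}, a bound of order two gives crude bounds of every fixed order, and these give sharp bounds of growing order.

\begin{lemma}\label{lem:high}
Fix $\lambda<\lall$, $j\ge0$ and $b>B(\lambda)$. Let $2\le h=O(\min\{\nu,\sqrt{\log n}\})$. Under $\PP_{\lambda,j}$, every algorithm satisfies
\[
\E\rho_h(w)\le(1+o(1))e^{(h-1)\lambda b/2}.
\]
\end{lemma}

\begin{proof}
We bound $D_h(u)$ for the output $u$ of an arbitrary algorithm. For $y\ge0$,
\[
\psi'(y)=(1+y)^{1/(h-1)}-1,\qquad\psi''(y)\ge\frac1{(h-1)(1+y)}.
\]
Put $U=(2c_0)^h$. For large $n$ we have $q\psi'(U)\ge(p-q)/(1-p)^2$, so truncating the entries of $u$ at $U$ does not decrease $D_h(u)$. We may thus assume $u\in[0,U]^n$.

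If $u\in[0,a]^n$, the bound on $\psi''$ and maximization over $|u|_2$ give
\begin{equation}\label{eq:quad}
\begin{aligned}
D_h(u)&\le\frac{K(p-q)}{(1-p)^2}\rho_2(u)|u|_2-\frac{nq|u|_2^2}{2(h-1)(1+a)}\\
&\le(1+o(1))(1+a)(h-1)\frac{\lambda\rho_2(u)^2}2.
\end{aligned}
\end{equation}

\emph{Fixed order.} We claim that for every constant $k\ge2$,
\begin{equation}\label{eq:fixed}
K\ge n^{1-1/k+\Omega(1)}\quad\Longrightarrow\quad\beta_k(\lambda)<\infty.
\end{equation}
Choose $\lambda'\in(\lambda,\lall)$, so that $B(\lambda')<\infty$ by Lemma~\ref{lem:finite}. Apply \eqref{eq:quad} at $\lambda'$, with order $k$ and $a=(2c_0)^k$. Lemma~\ref{lem:interp} then bounds $\limsup_n\E\rho_k(w)$ at $\lambda'$ by a constant that depends neither on $j$ nor on the algorithm. By Lemma~\ref{lem:amplify}, this constant also bounds $\beta_k(\lambda)$.

\emph{Growing order.} Choose $b'>B(\lambda)$ and $a\in(0,1)$ with $(1+a)b'<b$. Write $u=u'+u''$, where $u'$ keeps the entries that are at most $a$ and $u''$ keeps the others. Both vectors are outputs of algorithms, and $D_h(u)=D_h(u')+D_h(u'')$. By \eqref{eq:quad}, except with negligible probability,
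\[
D_h(u')\le(1+o(1))(1+a)(h-1)\lambda b'/2.
\]
In view of Lemma~\ref{lem:interp}, it suffices to prove that $D_h(u'')\le o(1)$ except with negligible probability.

Let $k>2$ be a constant with $\beta_k(\lambda)<\infty$, and put $\bar u=\frac1n\sum_lu''_l$. Then $|u''|_k\le U^{1/k}\bar u^{1-1/k}$. For $y\ge a$, convexity gives $\psi(y)\ge y\psi(a)/a\ge ay/(4h)$. So, except with negligible probability,
\[
D_h(u'')\le O(\sqrt{nq})\,U^{1/k}\bar u^{1-1/k}-\frac{a\,nq}{4h}\,\bar u .
\]
For positive $c_1,c_2$, we have $\sup_{y\ge0}(c_1y^{1-1/k}-c_2y)\le c_1^kc_2^{1-k}$. With \eqref{eq:degree}, this yields
\begin{equation}\label{eq:large}
D_h(u'')\le O\big(Uh^{k-1}(nq)^{1-k/2}\big)\le\exp\big(h\log(2c_0)-(k-2-o(1))\nu\big).
\end{equation}

To choose $k$, split the values of $n$ into two subsequences. Restricting to a subsequence cannot increase $B$, so \eqref{eq:fixed} holds on each one separately. Where $\nu\le(\log n)^{2/3}$, we have $K=n^{1-o(1)}$, and \eqref{eq:fixed} allows every $k$. Since $h=O(\nu)$, a large $k$ makes \eqref{eq:large} tend to zero. Where $\nu>(\log n)^{2/3}$, we have $h=o(\nu)$, so any $k>2$ suffices. By Assumption~\ref{ass}, \eqref{eq:fixed} allows $k$ slightly above $2$.
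\end{proof}

\subsection{The best correlation}

It remains to evaluate $B$. The case $h=2$ of Lemma~\ref{lem:high} gives one inequality. The opposite one comes from applying a step of belief propagation to the output of an arbitrary algorithm.

\begin{lemma}\label{lem:forward}
If $\lambda<\lambda'<\lall$, then $B(\lambda')\ge e^{\lambda'B(\lambda)}$.
\end{lemma}

\begin{proof}
Fix $0<b<B(\lambda)$. Put $x=\lambda'b$, $a=\sqrt{x/(nq)}$ and $p=p_{\lambda'}$. By Lemma~\ref{lem:amplify} and the definition of $B(\lambda')$, there are a $j$ and an algorithm whose output, normalized by $|w|_2=1$, satisfies
\begin{equation}\label{eq:event}
b\le\rho_2(w)^2\le B(\lambda')+1
\end{equation}
under $\PP_{\lambda',j}$, with probability $1-o(1)$ along a subsequence. We work along that subsequence.

Let $G\sim\PP_{\lambda',j+1}$. For each $i$, resample all pairs at $i$ from ${\rm Bern}(q)$, and run the algorithm to obtain $w=w^{(i)}$. Using the original pairs at $i$, set
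\[
L_i=\prod_{l\ne i}\big(1+aw_l(A_{il}-q)\big),\qquad z_i=\min\{L_i,\kappa^{-1/4}\}.
\]
The factors are positive, since $aw_lp=O(\sqrt q)=o(1)$. Given $C^*$, the vector $w$ is independent of the original pairs at $i$. For a nonmember $i$, therefore, $\E L_i^2\le e^{a^2nq}=e^x$.

For a member $i$, the modified graph has community $C^*\setminus\{i\}$, of size $K+j$. So \eqref{eq:event} holds for that community with probability $1-o(1)$. On this event,
\begin{align*}
\E[L_i\mid w,C^*]&=\prod_{l\in C^*\setminus\{i\}}\big(1+aw_l(p-q)\big)=e^{(1+o(1))\sqrt{x\lambda'}\rho_2(w)}\ge e^x-o(1),\\
\E[L_i^2\mid w,C^*]&\le\exp\big(2aK(p-q)\rho_2(w)+2a^2np\big)=O(1).
\end{align*}
Since $z_i\ge L_i-\kappa^{1/4}L_i^2$ and $z_i\ge0$, members satisfy $\E z_i\ge e^x-o(1)$. Their total contribution to $|z|_2^2$ is $O(\sqrt\kappa)$. Hence
\[
\E\rho_2(z)^2\ge\E\big[2\rho_2(z)|z|_2-|z|_2^2\big]
=\E\Big[\frac2K\sum_{i\in C^*}z_i-\frac1n\sum_iz_i^2\Big]\ge e^x-o(1).
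\]
As $\rho_2(z)^2\le n$, it exceeds any constant below $e^x$ with non-negligible probability. Thus $B(\lambda')\ge e^{\lambda'b}$. Let $b\uparrow B(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:B}
We have $\lall\le1/e$, and $\lambda B(\lambda)=\theta(\lambda)$ for all $\lambda<\lall$.
\end{lemma}

\begin{proof}
Let $\lambda<\lambda'<\lall$. Lemma~\ref{lem:amplify}, followed by Lemma~\ref{lem:high} at $\lambda'$ with $h=2$, gives $B(\lambda)\le e^{\lambda'B(\lambda')}$. Lemma~\ref{lem:forward} gives $B(\lambda')\ge e^{\lambda'B(\lambda)}$.

The function $B$ is finite and nondecreasing on $(0,\lall)$, so its continuity points are dense there. At such a point, letting $\lambda'\downarrow\lambda$ gives
\[
B(\lambda)=e^{\lambda B(\lambda)},\qquad\text{that is,}\qquad\lambda=\frac{\log B(\lambda)}{B(\lambda)}\le\frac1e .
\]
This proves $\lall\le1/e$.

The function $(\log y)/y$ decreases on $[e,\infty)$. If $B(\lambda)\ge e$ at a continuity point, then the displayed identity at a larger continuity point $\lambda'$ would give $\lambda'\le\lambda$, a contradiction. So $B(\lambda)<e$, and $\lambda B(\lambda)=\log B(\lambda)$ is the root of $x=\lambda e^x$ below $1$, namely $\theta(\lambda)$. By monotonicity of $B$ and continuity of $\theta$, this extends to all $\lambda<\lall$.
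\end{proof}

\subsection{Proofs of the results for polynomial-time algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The first assertion is part of Lemma~\ref{lem:B}. Put $x=(1+\eta)^2\theta$ and $h=\sqrt{2\log(n/m)/x}$. Then $h\to\infty$ and $h=O(\sqrt{\log n})$. We must show that the precision is at most $\kappa e^{hx}$. This is trivial for those $n$ with $\kappa e^{hx}\ge1$, and along the remaining $n$ we have $h=O(\nu)$.

By Lemma~\ref{lem:B}, we may take $b=x/\lambda$ in Lemma~\ref{lem:high}. The indicator vector of the output satisfies
\[
\rho_h(\mathbf 1_{\hC})=\frac{|\hC\cap C^*|}{m}\cdot\frac1\kappa\Big(\frac mn\Big)^{1/h}.
\]
So the precision is at most
\[
(1+o(1))\,\kappa\exp\Big(\frac{\log(n/m)}h+\frac{(h-1)x}2\Big)=(1+o(1))\,\kappa e^{hx-x/2},
\]
which is less than $\kappa e^{hx}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A random element of a weakly recovering estimator is a member with probability $1-o(1)$. Hence $\lone\le\lall$. If $\gamma<1$ and $\gamma e^{-\gamma}<\lambda\le1/e$, then $\theta(\lambda)>\gamma$, and Theorem~\ref{thm:bp} applies with $m=1$. So in this case $\lone\le\gamma e^{-\gamma}$.

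Conversely, let $\lambda<\lall$, and suppose that either $\gamma\ge1$, or $\gamma<1$ and $\lambda<\gamma e^{-\gamma}$. Then $\theta(\lambda)<\gamma$. For $m=1$ and small $\eta$, the bound of Theorem~\ref{thm:poly} tends to zero.
\end{proof}

\appendix

\section{Coupling lemma with relative error}\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
(a) Suppose level $s$ of the neighborhood has at most $N=18(2np)^s\log n$ vertices. The size of the next level is dominated by a binomial or Poisson variable of mean at most $Nnp$. By the Chernoff bound, it exceeds $2Nnp$ with probability at most $e^{-Nnp/3}\le n^{-6}$. Sum over the $t$ levels.

(b) Let $H$ be a connected graph on a set $W\ni i$ with $|W|\le v$, all of whose vertices are within distance $t$ of $i$. Let $I$ be the set of vertices at distance less than $t$. We have $G_i^t=H$ exactly when $G$ agrees with $H$ on $W$ and has no edge from $I$ to $[n]\setminus W$. Thus, for $\tau\in\{0,1\}^W$, the probability $\PP(G_i^t=H,\ \sigma_W=\tau)$ equals
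\begin{equation}\label{eq:weight}
\prod_{l\in W}\kappa^{\tau_l}(1-\kappa)^{1-\tau_l}
\prod_{\{k,l\}\in E(H)}q(1+\epsilon\tau_k\tau_l)
\prod_{l\in I}e^{-nq-\tau_lK(p-q)}
\end{equation}
up to a relative error $O(v^2/K+v^2p+vnp^2)=n^{-1+o(1)}$.

If $H$ is a tree, the number of its copies rooted at $i$ is $n^{|W|-1}/|{\rm Aut}(H)|$, up to a relative error $O(v^2/n)$. Here automorphisms fix the root. Multiply \eqref{eq:weight} by this number and sum over the labels of the non-root vertices. The result is exactly the probability that the Poisson tree has shape $H$ and root label $\tau_i$. This proves the first claim. The second follows because all copies of $H$ have the same posterior odds.

(c) Assign to each $H$ a breadth-first spanning tree $H_0$, which has the same sets $W$ and $I$. If $H$ has $g$ further edges, then \eqref{eq:weight} for $H$ is between $q^g$ and $p^g$ times its value for $H_0$. At most $v^{2g}$ such graphs $H$ share a given $H_0$.

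By (b), the graphs with $g=0$ contribute the first term of the bound. If $g=1$, the posterior odds are at most $(1+o(1))c_0e^{\Lambda^t(H_0)-\nu}$. So these graphs contribute at most $2v^2p\,P_1(\Lambda^t\ge y-\log c_0)$. The graphs with $g\ge2$ contribute $O((v^2p)^2)=n^{-2+o(1)}$, and those with more than $v$ vertices are covered by (a).
\end{proof}

\section{From large correlation to weak recovery}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Suppose $B(\lambda)=\infty$, and fix $\lambda<\lambda_0<\lambda'<\lambda''$. We show that $\lall\le\lambda''$, which suffices. By Lemma~\ref{lem:split}, a graph from $\PP_{\lambda',j}$ yields a graph $G_0$ with ratio $\lambda_0$ and graphs $G_k$ with ratios $\lambda_k=c/k^4$, for $1\le k\le\log_2n$. The constant $c>0$ does not depend on $j$. Write $p_k=p_{\lambda_k}$, and let $A^k$ be the adjacency matrix of $G_k$.

For a small constant $\alpha>0$, call a set $S$ \emph{$k$-good} if $|S|\le\alpha2^{-k}n$ and $|S\cap C^*|\ge K/2$.

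Let $b$ be a large constant. By Lemma~\ref{lem:amplify}, for some $j$ we can compute from $G_0$ a vector $w$ with $|w|_2=1$ and $\rho_2(w)\ge b$, with probability $1-o(1)$ along a subsequence. Put
\[
S_1=\Big\{i:\sum_{l\ne i}w_l(A^1_{il}-q)\ge bK(p_1-q)/2\Big\}.
\]
The sum has variance at most $np_1$. Its mean is $0$ for a nonmember and at least $(bK-\sqrt n)(p_1-q)$ for a member. By Chebyshev's inequality, each vertex is misclassified with probability $O(1/b^2)$. Given $\alpha$, Markov's inequality lets us choose $b$ so that $S_1$ is $1$-good with probability at least $3/4$.

Define recursively
\[
S_{k+1}=\Big\{i:\sum_{l\in S_k\setminus\{i\}}(A^{k+1}_{il}-q)\ge K(p_{k+1}-q)/4\Big\}.
\]
Suppose $S_k$ is $k$-good. The sum has mean $0$ for a nonmember and at least $(K/2-1)(p_{k+1}-q)$ for a member. Both its variance and the threshold are at most $|S_k|p_{k+1}\le c_0\alpha2^{-k}nq$. By Bernstein's inequality, each vertex is misclassified with probability at most
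\[
e_k=\exp\big(-c'2^k/(\alpha k^4)\big),
\]
where $c'>0$ does not depend on $\alpha$.

Let $\ell$ be the largest $k$ with $\alpha2^{-k}n\ge4K$. For $k<\ell$, Markov's inequality shows that a $k$-good set is followed by a $(k+1)$-good set except with probability $(2^{k+2}/\alpha+3)e_k$. These probabilities sum to at most $1/4$ if $\alpha$ is small. Finally, $\ell=O(\nu)$ and $2^\ell/\alpha>n/(8K)$, so $e_\ell=o(\kappa)$. Hence $|S_{\ell+1}\triangle C^*|=o(K)$ with probability at least $1/2-o(1)$.

For any nonempty set $S$,
\[
\rho_2(\mathbf 1_S)^2=\frac nK\cdot\frac{|S\cap C^*|}K\cdot\frac{|S\cap C^*|}{|S|}.
\]
So $|S\triangle C^*|=o(K)$ if and only if $\rho_2(\mathbf 1_S)\ge(1-o(1))\sqrt{n/K}$. A last application of Lemma~\ref{lem:amplify} therefore gives weak recovery under $\PP_{\lambda'',j}$ along a subsequence.
\end{proof}

\end{document}
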